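# Structure-based Categorisation of Bayesian Network Parameters for General Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direction in which a parameter change moves an output of a discrete Bayesian network can sometimes be predicted without knowing any of the network's probabilities. Bolt and Renooij categorised parameters in this way for the posterior probability of one value assignment. We give a combinatorial criterion for posterior expectations of arbitrary functions, including probabilities of arbitrary events. Every direction that it predicts is correct. It also finds every predictable direction if all variables have at least three values, if the hypothesis variables are roots, if there is one hypothesis variable, or if the output is the probability of one assignment. The last case sharpens the earlier categorisation. For functions given by a table or a decision tree, the criterion can be checked in polynomial time. Some restriction is unavoidable: for binary networks and events given by decision trees, exact categorisation is coNP-hard.

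## 1 Introduction

A *Bayesian network* specifies a joint distribution by an acyclic directed graph and a table of conditional probabilities for each variable. The entries of these tables, the parameters, are seldom known precisely. Sensitivity analysis studies how an output responds when they change. Under proportional co-variation the response to one parameter is monotone [7], but its direction generally depends on the other parameters.

Some directions are the same for every quantification of the graph. Knowledge of such directions has been used to simplify credal networks before inference [4] and to tune classifiers [5]. The most extensive categorisation that we know of is that of Bolt and Renooij [6]. It concerns outputs $\Pr(\mathbf h|\mathbf e)$ for a single assignment $\mathbf h$, and uses d-separation to guarantee directions. Its claims that the remaining directions are unpredictable are stated without proof. Related work computes directions for a given quantification [2], gives sufficient graphical conditions for monotonicity in parametric Markov chains [12], and gives sufficient conditions for a table not to affect the maximiser of a conditional probability [10].

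In this paper we consider every posterior expectation $\mathbb E[f|\mathbf e]$. This includes expected utilities and the probabilities of disjunctions and thresholds. Our criterion compares the values of $f$ on pairs of assignments whose differences form a connected set. It is always sound, and we prove it complete under each of five conditions (Theorem 1). One of them holds for every $f$ when no variable is binary. Another covers $\Pr(\mathbf h|\mathbf e)$ in every network. There we obtain an exact table, which resolves parameters in two classes that [6] lists as unpredictable. Finally, for outputs given by decision trees, we show that exact categorisation takes polynomial time when no variable is binary and is coNP-hard when all are.

## 2 Preliminaries

### 2.1 Networks and Notation

Let $G$ be an acyclic directed graph over a finite set of variables, each with a fixed finite set of at least two values. We write $pa(Y)$ for the parents of $Y$ and $fa(Y)=pa(Y)\cup\{Y\}$ for its family. A *quantification* $\theta$ gives a distribution $\theta(\cdot|\rho)$ over $Y$, called a *row*, for every variable $Y$ and every assignment $\rho$ to $pa(Y)$. It is *positive* if all its entries are. Compatibility of assignments is denoted by $\sim$, and d-separation by $\langle\cdot,\cdot\,|\,\cdot\rangle_d$.

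The variables are divided into evidence variables $\mathbf E$, with observed values $\mathbf e$, hypothesis variables $\mathbf H$, and remaining variables $\mathbf R$. A *world* is an assignment $\mathbf w\sim\mathbf e$ to all variables. Its *weight* is $\mu(\mathbf w)=\prod_Y\theta(w_Y|\mathbf w_{pa(Y)})$. For a real function $f$ of $\mathbf H$, the output of interest is

$$F=\mathbb E[f|\mathbf e]=\frac{\sum_{\mathbf w}f(\mathbf w)\mu(\mathbf w)}{\Pr(\mathbf e)},\qquad \Pr(\mathbf e)=\sum_{\mathbf w}\mu(\mathbf w).$$

We call $f$ *monotone* if the values of each variable can be totally ordered so that $f$ is non-decreasing in every variable.

### 2.2 Evidence Dependent Pre-Processing

As in [6], we absorb the evidence: arcs leaving $\mathbf E$ are deleted, together with the rows incompatible with $\mathbf e$. This preserves $F$ and makes every evidence variable a leaf. All graphical notions refer to the resulting graph, and no further pruning is assumed. We write $\mathbf A$ for the set consisting of $\mathbf E$ and its ancestors.

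### 2.3 Relating Outputs to Parameter Shifts

A *shift* consists of a variable $V$, an assignment $\pi$ to its parents, and disjoint non-empty sets $U^+$ and $U^-$ of values of $V$. It moves probability mass $t$ in row $\pi$ from $U^-$ to $U^+$, preserving the proportions within both sets. Raising one parameter $\theta(v|\pi)$ under proportional co-variation is the shift in which $U^+=\{v\}$ and $U^-$ contains all other values. A transfer between two values is a shift as well.

The entry $\theta(u|\pi)$ changes at rate $d_u=\pm\theta(u|\pi)/\theta(U^\pm|\pi)$ for $u\in U^\pm$, and at rate $d_u=0$ otherwise. Let $\mu_{-V}$ be the weight with the factor of $V$ omitted. The derivative of $F$ at $t=0$ is

$$D=\frac1{\Pr(\mathbf e)}\sum_{\mathbf y\sim\pi}d_{y_V}\,\mu_{-V}(\mathbf y)\,\bigl(f(\mathbf y)-F\bigr).\tag{1}$$

We also write $L_u=\sum_{\mathbf y\sim u\pi}\mu_{-V}(\mathbf y)$. This is the probability of $\pi\mathbf e$ when the table of $V$ is replaced by the constant $u$.

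Let $\mathcal S\subseteq\{+,-\}$ be the set of non-zero signs that $D$ takes over all positive quantifications. The *category* of the shift is '0', '+', '−' or '?' according as $\mathcal S$ is $\emptyset$, $\{+\}$, $\{-\}$ or $\{+,-\}$. For example, a shift of category '+' never decreases the output. Since a shift includes the co-variation, the category '∗' of [6] is not needed. *Reversing* a shift, that is, exchanging $U^+$ and $U^-$, negates $D$.

Our constructions may contain zeros, provided that $\Pr(\mathbf e)>0$. If $U^\pm$ has mass zero, we put $d_u=\pm1/|U^\pm|$ on it. Expression (1) is then the limit of $D$ at the positive quantifications obtained by mixing a vanishing amount of the uniform distribution into every row. Its sign, if non-zero, therefore belongs to $\mathcal S$.

## 3 Categorisation of Shifts by Critical Pairs

For distinct unobserved variables $X$ and $Y$, there is a *link* from $X$ to $Y$ if

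- $X,Y\in fa(Z)$ for some $Z\in\mathbf A$, or
- $Y\notin\mathbf A$ and $X\in pa(Y)$.

Links within $\mathbf A$ are symmetric, and no link enters $\mathbf A$ from outside.

Fix a shift. Let $\mathbf T=fa(V)\setminus\mathbf E$ if $V\in\mathbf A$, and $\mathbf T=\{V\}$ otherwise. For worlds $\mathbf w,\mathbf w'$, let $\Delta$ be the set of variables on which they differ. The pair is *linked* if every variable of $\Delta$ can be reached from $\Delta\cap\mathbf T$ by a path of links within $\Delta$. Paths may have length zero.

The *level* $\ell(\mathbf w)$ is $\pm1$ if $\mathbf w\sim\pi$ and $w_V\in U^\pm$, and is $0$ otherwise. A linked pair $(\mathbf w,\mathbf w')$ is *critical* if

- $V\in\mathbf A$ and $\ell(\mathbf w)>\ell(\mathbf w')$, or
- $V\notin\mathbf A$, $\ell(\mathbf w)=1$ and $\ell(\mathbf w')=-1$.

Let $\mathcal C$ be the set of non-zero signs of $f(\mathbf w)-f(\mathbf w')$ over all critical pairs. This set does not involve the quantification. Reversing the shift reverses all critical pairs.

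**Theorem 1** *For every graph, output and shift, $\mathcal S\subseteq\mathcal C$. Moreover, $\mathcal S=\mathcal C$ under each of the following conditions:*

*(a) $V\notin\mathbf A$;*

*(b) every variable in $\mathbf H\cap\mathbf A$ that has a parent has a directed path to $\mathbf E$ with no binary variable in its interior;*

*(c) $\mathbf H$ consists of one variable;*

*(d) $V\in\mathbf E$ and $f$ is monotone;*

*(e) $F=\Pr(\mathbf h|\mathbf e)$ for an assignment $\mathbf h$ to $\mathbf H$.*

*In case (e) the category is '0' if no hypothesis variable can be reached from $\mathbf T$ by links, and is given by Table 1 otherwise.*

Condition (b) places no restriction on $f$. It holds if no variable is binary. It also holds if each hypothesis variable is a root, has an observed child, or has no observed descendant.

Table 1 uses the d-separation condition of [6], which we abbreviate as

$$\textit{sep}:\qquad\bigl\langle\,\mathbf H\setminus fa(V),\ \mathbf R\cap pa(V)\ \big|\ \mathbf N\,\bigr\rangle_d,\qquad\text{where }\mathbf N=\mathbf E\cup(\mathbf H\cap fa(V)).$$

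For $V\in\mathbf H\cup\mathbf E$, let $v^*$ be the value of $V$ in $\mathbf h$ or $\mathbf e$. The table assumes that $v^*\notin U^-$; the other shifts follow by reversal.

Table 1: Exact categories for $\Pr(\mathbf h|\mathbf e)$ when a hypothesis variable can be reached from $\mathbf T$.

| Line | Variable | Shift | Category |
|---|---|---|---|
| 1 | $V\notin\mathbf A$ | $\pi\not\sim\mathbf h$ | 0 |
| 2 | $V\in\mathbf H\setminus\mathbf A$ | $\pi\sim\mathbf h$ | + if $v^*\in U^+$, otherwise 0 |
| 3 | $V\in\mathbf R\setminus\mathbf A$ | $\pi\sim\mathbf h$ | ? |
| 4 | $V\in\mathbf E$ | $v^*\notin U^+$ | 0 |
| 5 | $V\in\mathbf E$ | $v^*\in U^+$, $\pi\not\sim\mathbf h$ | − |
| 6 | $V\in\mathbf E$ | $v^*\in U^+$, $\pi\sim\mathbf h$ | + if *sep*, otherwise ? |
| 7 | $V\in\mathbf R\cap\mathbf A$ | any | ? |
| 8 | $V\in\mathbf H\cap\mathbf A$ | $\pi\not\sim\mathbf h$ or $v^*\notin U^+$ | ? |
| 9 | $V\in\mathbf H\cap\mathbf A$ | $\pi\sim\mathbf h$, $U^+=\{v^*\}$ | + if *sep*, otherwise ? |
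| 10 | $V\in\mathbf H\cap\mathbf A$ | $\pi\sim\mathbf h$, $U^+\supsetneq\{v^*\}$ | + if $\mathbf R\cap pa(V)=\emptyset$, otherwise ? |

The table improves on [6] in two places. First, [6] assigns '?' to all parameters of non-binary variables in $\mathbf H\cap\mathbf A$, without fixing a co-variation scheme. For $\pi\sim\mathbf h$ and proportional co-variation, lines 9 and 10 show that $\theta(v^*|\pi)$ is '+' exactly when *sep* holds. Every other parameter of that row is '−' exactly when $V$ has no parent in $\mathbf R$. Second, [6] assigns '?' to all parameters of variables in $\mathbf R$, whereas those covered by line 1 have no effect.

As an example beyond the table, let $F$ be the posterior probability that at least two of the binary variables $H_1,H_2,H_3$ equal $1$. Let $V\in\mathbf E$ have $H_1$ as its only parent, and raise the probability of its observed value given $H_1=1$. There is a positive critical pair differing in $H_1$ only. A negative one must assign $(1,0,0)$ and $(0,1,1)$ to the three variables. By case (d), the category is '?' if both $H_2$ and $H_3$ can be reached from $H_1$ by links, and '+' otherwise.

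## 4 Categorisation for General Outputs

We represent the variables outside $\mathbf A$ by response functions, as in [1]. For each $Y\notin\mathbf A$ and each parent assignment $\rho$, draw a value $\xi_{Y,\rho}$ independently from $\theta(\cdot|\rho)$. An assignment $\mathbf a\sim\mathbf e$ to $\mathbf A$ extends to a world $\mathbf a^\xi$ by looking up these values in topological order. This world has the posterior distribution if $\mathbf a$ is drawn, independently of $\xi$, with probability

$$P(\mathbf a)\propto\prod_{Z\in\mathbf A}\theta(a_Z|\mathbf a_{pa(Z)}).\tag{2}$$

### 4.1 Shifts for Variables outside $\mathbf A$

For these variables the criterion is always exact.

**Proposition 1** *If $V\notin\mathbf A$, then $\mathcal S=\mathcal C$.*

**Proof** The shift changes only the distribution of $\xi_{V,\pi}$. Let $\mathbf a^{\xi,v}$ be the world obtained when this draw is replaced by $v$. Then

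$$D=\sum_{v\in U^+}\sum_{u\in U^-}d_v\,|d_u|\;\mathbb E\bigl[f(\mathbf a^{\xi,v})-f(\mathbf a^{\xi,u})\bigr].$$

The two worlds coincide unless both are compatible with $\pi$. In that case they form a critical pair, since every variable other than $V$ on which they differ has a parent on which they differ. Hence $\mathcal S\subseteq\mathcal C$.

Conversely, let $(\mathbf w,\mathbf w')$ be critical. For $Y\ne V$, put $\theta(w_Y|\mathbf w_{pa(Y)})=\theta(w'_Y|\mathbf w'_{pa(Y)})=1$. This is consistent because the pair is linked. In row $\pi$ of $V$, give $w_V$ and $w'_V$ probability $\frac12$ each. Then $D=f(\mathbf w)-f(\mathbf w')$. $\square$

### 4.2 Shifts for Variables in $\mathbf A$: Signs that are Excluded

For $V\in\mathbf A$ we write $D$ as a non-negative combination of differences over critical pairs. The proof exchanges two independent samples along a cluster of disagreement, an idea used by van den Berg for Gibbs measures [3].

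**Proposition 2** *If $V\in\mathbf A$, then $\mathcal S\subseteq\mathcal C$.*

**Proof** Let $\theta$ be positive. Let $s$ equal $1/\theta(U^+|\pi)$, $0$ and $-1/\theta(U^-|\pi)$ on the levels $1$, $0$ and $-1$. This function depends only on $\mathbf T$. By (1), $D$ is the posterior covariance of $f$ and $s$. With $g(\mathbf a)=\mathbb E_\xi f(\mathbf a^\xi)$, we thus have

$$2D=\sum_{\mathbf a,\mathbf a'}P(\mathbf a)P(\mathbf a')\bigl(s(\mathbf a)-s(\mathbf a')\bigr)\bigl(g(\mathbf a)-g(\mathbf a')\bigr).$$

For a pair $(\mathbf a,\mathbf a')$ differing on $\Delta$, let $\mathbf K$ be the set reachable from $\Delta\cap\mathbf T$ by links within $\Delta$. Obtain $(\mathbf b,\mathbf b')$ by exchanging the values of $\mathbf a$ and $\mathbf a'$ outside $\mathbf K$. This map preserves $\Delta$ and $\mathbf K$, so it is an involution. It changes nothing on $\mathbf T$. For every $Z\in\mathbf A$, the set $fa(Z)\cap\Delta$ is contained in $\mathbf K$ or disjoint from it. The two factors of $Z$ in (2) are therefore kept or exchanged, and $P(\mathbf b)P(\mathbf b')=P(\mathbf a)P(\mathbf a')$.

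Applying the involution to the terms containing $g(\mathbf a')$ gives

$$2D=\sum_{\mathbf a,\mathbf a'}P(\mathbf a)P(\mathbf a')\bigl(s(\mathbf a)-s(\mathbf b')\bigr)\,\mathbb E_\xi\bigl[f(\mathbf a^\xi)-f((\mathbf b')^\xi)\bigr].$$

The assignments $\mathbf a$ and $\mathbf b'$ differ exactly on $\mathbf K$. Their extensions can differ on a variable outside $\mathbf A$ only if they differ on one of its parents. The extensions are therefore linked. Since $s$ increases strictly with the level, every non-zero contribution has a sign in $\mathcal C$. $\square$

### 4.3 Shifts for Variables in $\mathbf A$: Signs that are Attained

For the converse we construct a quantification in which one critical pair dominates (1). Given the pair, put $\mathbf K=\Delta\cap\mathbf A$. An *exit* is a variable of $\mathbf A\setminus\mathbf K$ with a parent in $\mathbf K$. A variable of $\mathbf A$ is *guarded* if it has a directed path to $\mathbf E$ that contains no binary variable of $\mathbf K$. In particular, evidence variables are guarded.

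Every variable on such a path has a value used by neither world. We use these spare values to make unwanted assignments contradict the evidence.

**Proposition 3** *Let $V\in\mathbf A$, and let $(\mathbf w,\mathbf w')$ be critical, with $\ell(\mathbf w)=1$ and $f(\mathbf w)\ne f(\mathbf w')$. If every exit is guarded, then the sign of $f(\mathbf w)-f(\mathbf w')$ belongs to $\mathcal S$.*

**Proof** The set $\mathbf K$ meets $\mathbf T$, so $V$ is in $\mathbf K$ or is an exit. Since the members of $\mathbf T$ are pairwise linked, $\mathbf K$ is connected by links. Every member of $\mathbf K$ has a directed path through $\mathbf K$ to an exit.

Call a member of $\mathbf K$ without parents in $\mathbf K$ a *source*. If $Y$ is in $\mathbf K$ or is an exit, let $src(Y)\neq\emptyset$ be the set of sources with a directed path through $\mathbf K$ to $Y$. We first show:

(∗) *For every non-empty proper subset $I$ of the sources, there is an exit $Z$ such that $src(Z)$ meets both $I$ and its complement.*

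Suppose not. Each $Y\in\mathbf K$ has $src(Y)\subseteq src(Z)$ for some exit $Z$, so $src(Y)$ also lies on one side of the partition. Two linked members of $\mathbf K$ belong to a family $fa(Z)$, where $Z$ is in $\mathbf K$ or is an exit. Their source sets are contained in $src(Z)$ and hence lie on the same side. By connectivity all sources lie on one side, a contradiction.

*The quantification.* For an exit $Z$, let $\beta_Z=|src(Z)|$, and put $c=\sum_Z\beta_Z$. For a source $X$, let $\alpha_X\ge1$ be the number of exits $Z$ with $X\in src(Z)$. Then increase one of the $\alpha_X$ by $\frac12$, so that $\sum_X\alpha_X=c+\frac12$.

Choose a default value $z_Y$ for each $Y\in\mathbf A$. If $Y\in\mathbf K$ is not guarded, let $z_Y=w'_Y$. Otherwise choose $z_Y\notin\{w_Y,w'_Y\}$. For small $\varepsilon>0$, define the tables as follows.

- A source $X$, in row $\mathbf w_{pa(X)}=\mathbf w'_{pa(X)}$, takes $w_X$ with probability $\varepsilon^{\alpha_X}$ and $w'_X$ otherwise.
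- An exit $Z$ takes $w_Z$ in row $\mathbf w_{pa(Z)}$. In row $\mathbf w'_{pa(Z)}$ it takes $w_Z$ with probability $\varepsilon^{\beta_Z}$ and $z_Z$ otherwise.
- Every other variable $Y$ takes $w_Y$ in row $\mathbf w_{pa(Y)}$ and $w'_Y$ in row $\mathbf w'_{pa(Y)}$. Outside $\mathbf A$, this is consistent because the pair is linked.
- In all remaining rows, a variable $Y\in\mathbf A$ takes $z_Y$, and a variable outside $\mathbf A$ takes an arbitrary fixed value.

*The weights.* Call a world $\mathbf y$ *admissible* if $\mu(\mathbf y)>0$, or if $\mathbf y\sim\pi$ and $\mu_{-V}(\mathbf y)>0$. Only such worlds contribute to $F$ or to (1).

In an admissible world every guarded $Y$ has a value in $\{w_Y,w'_Y\}$. Otherwise the next variable on its guarding path would use a default row, which is never row $\pi$ of $V$, and would take its spare value. Repeating this argument contradicts the evidence at the end of the path. An unguarded member of $\mathbf A\setminus\mathbf K$ is not an exit, so it is not $V$ and its parents lie in $\mathbf A\setminus\mathbf K$. By induction in topological order, $\mathbf y$ therefore agrees with $\mathbf w$ on all of $\mathbf A\setminus\mathbf K$.

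Let $I$ be the set of sources on which $\mathbf y$ agrees with $\mathbf w$. Writing $[\cdot]$ for an indicator, put

$$\gamma(\mathbf y)=\sum_{Z\text{ exit}}\Bigl(|I\cap src(Z)|+\beta_Z\,[\mathbf y_{pa(Z)}\ne\mathbf w_{pa(Z)}]\Bigr).\tag{3}$$

The factors of the sources in $I$ and of the exits give $\mu(\mathbf y)\le\varepsilon^{\gamma(\mathbf y)}$. A member of $\mathbf K$ that is not a source agrees with $\mathbf w$ only if all its parents do. Hence $\mathbf y_{pa(Z)}=\mathbf w_{pa(Z)}$ implies $src(Z)\subseteq I$. Each summand of (3) is thus at least $\beta_Z$, and $\gamma(\mathbf y)\ge c$. By (∗), $\gamma(\mathbf y)\ge c+1$ if $I$ is a non-empty proper subset of the sources.

Among worlds of positive weight, $I=\emptyset$ forces $\mathbf y=\mathbf w'$, and $I$ containing all sources forces $\mathbf y=\mathbf w$. Consequently,

$$\mu(\mathbf w')=(1-o(1))\,\varepsilon^{c},\qquad\mu(\mathbf w)=\varepsilon^{c+1/2},\qquad\mu(\mathbf y)\le\varepsilon^{c+1}\ \text{ for all other }\mathbf y.$$

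In particular $F\to f(\mathbf w')$ as $\varepsilon\to0$.

*The derivative.* Put $v=w_V$. If $V$ is not a source, then $\theta(v|\pi)=1$. If $V$ is a source, then $\mathbf w'\sim\pi$ and hence $w'_V\notin U^+$. In both cases $d_v=1$. Since $\mathbf w'\not\sim v\pi$, the terms of the sum in (1) with $y_V=v$ add up to $L_v\,(f(\mathbf w)-f(\mathbf w')+o(1))$. Also $L_v\ge\varepsilon^{c+1/2}/\theta(v|\pi)$.

It remains to show that $L_u=o(L_v)$ for $u\ne v$. Let $\mathbf y\sim u\pi$ be admissible. The factor of $V$ is not used in the bound on its weight, so $\mu_{-V}(\mathbf y)\le\varepsilon^{\gamma(\mathbf y)}$.

- If $V$ is an exit, no such $\mathbf y$ exists, and $L_u=0$.
- If $V$ is a source, then $L_u=O(\varepsilon^c)$, whereas $L_v\ge\varepsilon^{c-1/2}$.
- Otherwise $\mathbf y\sim\pi$ gives $I\supseteq src(V)\ne\emptyset$. If $I$ omits a source, then $\gamma(\mathbf y)\ge c+1$. If not, follow a directed path from $V$ through $\mathbf K$ to an exit $Z$. No variable before $Z$ on this path agrees with $\mathbf w$, so the summand of $Z$ in (3) is $2\beta_Z$. Again $\gamma(\mathbf y)\ge c+1$, and so $L_u=O(\varepsilon^{c+1})$.

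As $|d_u|\le1$, we conclude that $\Pr(\mathbf e)\,D=L_v\,(f(\mathbf w)-f(\mathbf w')+o(1))$. $\square$

Cases (b), (c) and (d) of Theorem 1 follow by enlarging $\Delta$ until all exits are guarded.

**Proposition 4** *If $V\in\mathbf A$ and one of the conditions (b), (c) and (d) holds, then $\mathcal C\subseteq\mathcal S$.*

**Proof** Take a critical pair with $f(\mathbf w)\ne f(\mathbf w')$. After reversing the shift and the pair if necessary, we have $\ell(\mathbf w)=1$.

For (b) and (c), as long as there is an exit $Z\in\mathbf R$, change $w'_Z$ to another value. The pair remains linked, and the values of $f$ are unchanged. The level of $\mathbf w'$ stays below $1$: it is unchanged if $Z\notin fa(V)$, and otherwise the new $\mathbf w'$ is incompatible with $\pi$. Each step enlarges $\mathbf K$, so eventually all exits lie in $\mathbf E\cup\mathbf H$. Under (b) they are all guarded. Under (c) the only hypothesis variable lies in $\Delta$, so all exits lie in $\mathbf E$.

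For (d), as long as there is an unobserved exit $Z\notin pa(V)$, give $Z$ its largest value in the world with the larger $f$ and its smallest value in the other world. The pair remains critical and keeps its sign. Eventually all exits lie in $\mathbf E\cup pa(V)$. They are guarded because $V\in\mathbf E$.

In each case Proposition 3 applies. $\square$

## 5 Categorisation for Outputs $\Pr(\mathbf h|\mathbf e)$

In this section $f$ is the indicator of $\mathbf h$, which is monotone. If no hypothesis variable can be reached from $\mathbf T$, then $\mathcal C=\emptyset$ and the category is '0'. We assume from now on that one can be reached. We show that the signs excluded by Table 1 are not in $\mathcal C$, and that the listed signs are in $\mathcal S$. Together with $\mathcal S\subseteq\mathcal C$, this proves case (e).

### 5.1 Signs that are Excluded

We first express *sep* in terms of links. We use the moralisation criterion [11]: two variables are d-separated given $\mathbf N$ exactly when $\mathbf N$ separates them in the moral graph on these variables, $\mathbf N$, and all their ancestors.

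**Proposition 5** *Let $V\in\mathbf A$. Then sep fails exactly when a path of links avoiding $\mathbf N$ leads from $\mathbf R\cap pa(V)$ to $\mathbf H\setminus fa(V)$.*

**Proof** Once such a path leaves $\mathbf A$, it follows arcs to its endpoint. It is therefore a path in the relevant moral graph, and *sep* fails.

Conversely, take a path between the two sets that is active given $\mathbf N$. Its colliders lie in $\mathbf A$. It can leave $\mathbf A$ only along an outgoing arc, and is directed from there on. Its non-colliders, including the endpoints, form the required path of links. $\square$

**Proposition 6** *Every sign in $\mathcal C$ is listed in the corresponding line of Table 1.*

**Proof** In a critical pair $(\mathbf w,\mathbf w')$ with non-zero sign, exactly one world is compatible with $\mathbf h$.

In lines 1 and 2, both worlds are compatible with $\pi$, with $w_V\in U^+$ and $w'_V\in U^-$. This gives the claim for these lines. In line 4 all levels are $0$. In line 5 we have $\ell(\mathbf w)=1$, so $\mathbf w\not\sim\mathbf h$.

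In lines 6 and 9, suppose that $\mathbf w'\sim\mathbf h$ and $\mathbf w\not\sim\mathbf h$. Then $\ell(\mathbf w')\ge0$, so $\ell(\mathbf w)=1$ and $\mathbf w\sim v^*\pi$. Hence $\Delta$ avoids $\mathbf N$ and meets $\mathbf H\setminus fa(V)$. By Proposition 5, *sep* fails.

In line 10 with $\mathbf R\cap pa(V)=\emptyset$, every world compatible with $\mathbf h$ has level $1$ and so cannot be $\mathbf w'$. The other entries exclude no sign. $\square$

### 5.2 Signs that are Attained

The negative sign in line 9 needs a separate construction. We use parity constraints along an active path, in the tradition of completeness proofs for d-separation [9]. In addition, we make the evidence favour $v^*$.

**Proposition 7** *In line 9, if sep fails, then $-\in\mathcal S$.*

**Proof** Let $G^\circ$ be the subgraph on $\mathbf A$ without the arcs leaving $\mathbf N$. For each variable of $\mathbf A\setminus\mathbf N$, fix a successor on a shortest directed path to $\mathbf N$. Following successors gives each variable a *tail* ending in $\mathbf N$. Members of $\mathbf N$ have tails of length zero.

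By the proof of Proposition 5, there is a path in $G^\circ$ from some $R_0\in\mathbf R\cap pa(V)$ to some $X\notin\mathbf N$. It is followed by a directed path, possibly of length zero, that continues outside $\mathbf A$ to some $H_0\in\mathbf H\setminus fa(V)$. Give $X$ a dummy parent $X^*$. Among the simple paths from $R_0$ to $X^*$ in the extended $G^\circ$, choose a path $\Pi$ that minimises the sum, over its colliders, of one plus the length of the tail.

No tail of a collider returns to $\Pi$. Otherwise we could reroute $\Pi$ along that tail up to its first return. This removes the collider and creates at most one new collider, with a shorter tail. No two of these tails meet either, since rerouting through their first common variable would replace two colliders by one with a shorter tail.

Let $\Gamma$ consist of $\Pi$ and these tails, without $X^*$. Its underlying graph is a tree, and each of its variables has a directed path in $\Gamma$ to $\mathbf N\cup\{R_0\}$. Also take a directed path $V=Q_0\to Q_1\to\cdots$ from $V$ to $\mathbf E$, and stop it at the first $Q_k$, $k\ge1$, that lies in $\Gamma$ or in $\mathbf E$.

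Two values of each variable will be labelled $0$ and $1$. The value $v^*$ is labelled $0$, and the children of $V$ read all its other values as $1$. The tables implement the following rules.

- Each root of $\Gamma$ is an independent coin that equals $1$ with probability $\varepsilon$. Every other variable of $\Gamma$ is the sum modulo $2$ of its parents in $\Gamma$. As an exception, if $X$ is a collider of $\Pi$, the last variable of its tail is $0$.
- The variables $Q_1,\dots,Q_{k-1}$, and those after $X$ on the path to $H_0$, copy their predecessors. All remaining variables are $0$.
- If $Q_k\notin\mathbf E$, then $Q_{k-1}$ is added modulo $2$ to the value prescribed for $Q_k$.
- An evidence variable prescribed to be $0$ is instead a fair bit whenever one of its parents in $G$ is non-zero.

Consider the outcomes of positive probability in which all of $\mathbf N$ is $0$. Since $V\in\mathbf N$, we have $Q_{k-1}=0$. Every collider of $\Pi$ other than $X$ is $0$, because its tail copies it into $\mathbf N$. It follows that $R_0$, $X$ and $H_0$ are equal. Setting all coins to $1$ gives such an outcome $\mathbf b$, with $b_{H_0}=1$.

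Now fix the labels. On $fa(V)\cup\mathbf E$, the values in $v^*\pi\mathbf e$ get label $0$. For $Y\in\mathbf H\setminus fa(V)$, the value $h_Y$ gets label $b_Y$. Then $\mathbf b\sim\mathbf h\mathbf e$, so $F>0$. A world of positive weight compatible with $v^*\pi$ has $R_0=0$, hence $H_0=0$, and is incompatible with $\mathbf h$. As $\theta(v^*|\pi)=1$, Equation (1) becomes

$$\Pr(\mathbf e)\,D=-F\Bigl(L_{v^*}-\sum_{u\in U^-}|d_u|\,L_u\Bigr).$$

With probability $1-O(\varepsilon)$ all coins are $0$. If $V$ is set to $v^*$, all variables are then $0$, so $L_{v^*}=1-O(\varepsilon)$.

If $V$ is instead set to $u\ne v^*$ and all coins are $0$, then $Q_{k-1}=1$. We claim that some evidence variable has a parent equal to $1$. This is immediate if $Q_k\in\mathbf E$. Otherwise $Q_k=1$. A directed path in $\Gamma$ from $Q_k$ to $\mathbf N\cup\{R_0\}$ must end in $\mathbf E$, since it consists of proper descendants of $V$. As $\Gamma$ is a tree, all variables before the last on this path equal $1$, which proves the claim.

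Therefore $L_u\le\frac12+O(\varepsilon)$, and $D<0$ for small $\varepsilon$. $\square$

The remaining signs follow from Section 4 and one further construction.

**Proposition 8** *Every sign listed in Table 1 belongs to $\mathcal S$.*

**Proof** *Lines 2 and 3.* For '+', take $\mathbf w\sim\mathbf h$ of level $1$. Let $\mathbf w'$ differ from it exactly on a directed path from $V$ to $\mathbf H$, with $w'_V\in U^-$, and apply Proposition 1. In line 3, reversal gives '−' as well.

*The sign '−' in lines 5 and 6.* By case (d) it suffices to give a negative critical pair. In line 5, take $\mathbf w'\sim\mathbf h$ and obtain $\mathbf w$ by setting the parents of $V$ to $\pi$. In line 6, when *sep* fails, take $\mathbf w\sim\pi$ and $\mathbf w'\sim\mathbf h$ differing exactly on the path of Proposition 5. This is possible because $\pi\sim\mathbf h$ and the path avoids $\mathbf H\cap pa(V)$.

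*The sign '+' in lines 6, 9 and 10, and line 7 with $\pi\sim\mathbf h$.* Take $\mathbf w\sim\mathbf h$ of level $1$. Let $\mathbf w'$ differ from it exactly on the variables reachable from $\mathbf T$, with $w'_V\in U^-$ if $V\notin\mathbf E$. This pair is critical and positive, and all its exits lie in $\mathbf E$. Proposition 3 gives '+'. In line 7, reversal gives '−' as well.

*Line 7 with $\pi\not\sim\mathbf h$, line 8, and line 10 with $\mathbf R\cap pa(V)\ne\emptyset$.* In these cases some world of level $0$ is compatible with $\mathbf h$. There are also $v\in U^+$ and $u\in U^-$ such that both $v\pi$ and $u\pi$ are incompatible with $\mathbf h$. In row $\pi$, give probability zero to the other members of $U^+\cup U^-$, and keep all other entries of the network positive. Then $F>0$ and

$$\Pr(\mathbf e)\,D=-F\,(L_v-L_u).$$

Take a directed path from $V$ to $\mathbf E$ and mark one value of each variable on it, with the observed value marked at its end. Let each variable after $V$ take its marked value with probability $\frac34$ if its predecessor does, and with probability $\frac14$ otherwise. Make the tables off the path uniform. Marking $v$ gives $L_v>L_u$, and marking $u$ gives $L_u>L_v$. Both signs therefore occur.

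The only remaining sign is supplied by Proposition 7. $\square$

This completes the proof of Theorem 1.

## 6 Complexity of Categorisation

### 6.1 Outputs Covered by the Criterion

Suppose that $f$ is given by $k$ *cases*. These are partial assignments that partition the assignments to $\mathbf H$, each with a rational value of $f$. Examples are the entries of a table and the leaves of a decision tree. The critical pairs then need not be enumerated.

**Proposition 9** *The set $\mathcal C$ can be computed with $O(k^2|fa(V)|)$ graph searches, each linear in the number of arcs plus the total number of values. Under any condition of Theorem 1, the category can thus be computed in polynomial time.*

**Proof** The worlds of level $1$ form a product set, as do those of level $-1$. The worlds of level $0$ form a union of at most $|fa(V)|$ product sets. After intersecting these with the cases, we have $O(k^2|fa(V)|)$ pairs of non-empty product sets $\prod_YI_Y$ and $\prod_YI'_Y$ with the required levels. Since $f$ is constant on each set, it suffices to decide whether a linked pair of worlds can be drawn from them.

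Call $Y$ *free* unless $I_Y$ and $I'_Y$ are the same singleton, and *forced* if they are disjoint. Let $\Delta^*$ be the set reachable from the free members of $\mathbf T$ by links through free variables. For any linked pair, $\Delta$ contains all forced variables and is contained in $\Delta^*$. Conversely, if $\Delta^*$ contains all forced variables, choosing distinct values on $\Delta^*$ and common values elsewhere gives a linked pair. A search that scans each family at most once finds $\Delta^*$. $\square$

### 6.2 General Events in Binary Networks

Proposition 3 relies on spare values, which a binary variable may lack. The next result shows that, unless P = NP, no polynomial-time criterion is exact for all networks and all outputs given by decision trees.

**Proposition 10** *Deciding whether a shift has category '+' is coNP-hard, even if all variables are binary, $V\in\mathbf E$, and $f$ is the indicator of an event given by a decision tree. Moreover, $\mathcal S\ne\mathcal C$ for such an instance with eight variables.*

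**Proof** We reduce from Set Splitting, which is NP-complete [8]. Given non-empty sets $J_1,\dots,J_m\subseteq\{1,\dots,n\}$, it asks for a *splitting*, that is, a colouring $\chi:\{1,\dots,n\}\to\{0,1\}$ under which no $J_j$ is monochromatic.

For $j\le m$ and $i\le n$, the graph has the arcs

$$X\to E_0,\qquad X\to Y_j\leftarrow B_j,\qquad Y_j\to C_j,\qquad C_j\to M_i\ \ (i\in J_j),\qquad M_i\to O_i\to E_i\leftarrow X.$$

The variables $E_0,\dots,E_n$ are observed, and all others are hypothesis variables. For $x\in\{0,1\}$, let $\mathbf w^x$ be the world in which $X$ and all $B_j,Y_j,O_i$ equal $x$, and all $C_j,M_i$ equal $0$. The event consists of $\mathbf w^0$ and all worlds with $X=1$ except $\mathbf w^1$. It has a decision tree of linear size. The shift raises the probability of the observed value of $E_0$ given $X=1$.

Put $p_x=\Pr(\mathbf w^x\,|\,X=x,\mathbf e)$. The derivative $D$ has the sign of

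$$\mathbb E[f|X=1,\mathbf e]-\mathbb E[f|X=0,\mathbf e]=1-p_1-p_0.$$

The uniform quantification shows that $+\in\mathcal S$. We prove that $-\in\mathcal S$ exactly when a splitting exists.

Given a splitting $\chi$, choose the following tables.

- $X$ and $E_0$ are uniform, $\theta(B_j=1)=\varepsilon$, and $Y_j=X\wedge B_j$.
- $C_j=0$ has probability $1$ if $Y_j=1$, and probability $\varepsilon^2$ if $Y_j=0$.
- $M_i$ is the disjunction of its parents.
- $O_i$ is uniform if $M_i=0$, and equals $\chi(i)$ otherwise.
- For $i\ge1$, $E_i$ takes its observed value exactly when $O_i=X$.

If some $C_j=1$, then two of the $O_i$ differ, which contradicts the evidence. Given $X=x$ and $\mathbf e$, all $C_j$ and $M_i$ are therefore $0$, and the $B_j$ are independent. The odds of $B_j=1$ are $\varepsilon/(1-\varepsilon)$ for $x=0$ and $1/(\varepsilon(1-\varepsilon))$ for $x=1$. Hence $p_0,p_1\to1$ as $\varepsilon\to0$, and $-\in\mathcal S$.

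Now suppose that no splitting exists, and let $\theta$ be positive. Choose colours $\chi(i)$ such that

$$\theta(O_i=\chi(i)\,|\,M_i=1)\ \ge\ \theta(O_i=\chi(i)\,|\,M_i=0).$$

Some $J_j$ is monochromatic, say with colour $x$. Put $\bar x=1-x$ and

$$r=\frac{\theta(B_j=\bar x)}{\theta(B_j=x)},\qquad q=\theta(C_j=0|Y_j=x),\qquad q'=\theta(C_j=0|Y_j=\bar x).$$

Consider the worlds with $B_j=\bar x$ that agree with $\mathbf w^x$ outside $B_j,Y_j,C_j$ and the $M_i$ with $i\in J_j$. Each factor of an $O_i$ is at least as large as in $\mathbf w^x$. The product of the factors of $Y_j$, $C_j$ and these $M_i$ sums to $1$ over these worlds, and is at most $q$ in $\mathbf w^x$. Their total weight is thus at least $\mu(\mathbf w^x)\,r/q$.

Next consider the two worlds with $B_j=x$ that agree with $\mathbf w^{\bar x}$ outside $B_j$ and $Y_j$. The product of the factors of $Y_j$ and $C_j$ sums to at least $\min(q,q')\ge qq'$ over these worlds, and is at most $q'$ in $\mathbf w^{\bar x}$. Their total weight is thus at least $\mu(\mathbf w^{\bar x})\,q/r$. It follows that

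$$\frac{1-p_x}{p_x}\cdot\frac{1-p_{\bar x}}{p_{\bar x}}\ \ge\ \frac rq\cdot\frac qr=1,$$

which is equivalent to $p_0+p_1\le1$. So $\mathcal S=\{+\}$.

Finally, $(\mathbf w^1,\mathbf w^0)$ is a negative critical pair in every instance. For $m=n=1$ there is no splitting, so this instance with eight variables has $\mathcal S\ne\mathcal C$. $\square$

## 7 Discussion

We have extended structure-based categorisation from the probability of one assignment to arbitrary posterior expectations. The directions predicted by critical pairs are always valid. Under the conditions of Theorem 1 no further direction can be predicted from the graph, the value sets and the output alone. Because the predictions hold for every quantification, shifts of the same category can be applied in succession, as is needed in multi-parameter tuning and in pre-processing credal networks.

The criterion is not complete for all outputs of networks with binary variables. For decision trees, Proposition 10 shows that no efficient criterion is, unless P = NP. That reduction uses many hypothesis variables, and we have not determined the complexity of the binary case when $f$ is given as a full table.
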